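\documentclass[11pt, a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[The ``no justice in the universe'' phenomenon: A short proof]
{The ``no justice in the universe'' phenomenon:\\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2018 Hegarty, Martinsson and Wedin, working in a model with fixed match-winning probabilities, showed that a tournament with $n\geq 3$ players can treat everyone alike, never reward a deliberate loss, and still favour a weaker player over a stronger one. Their main theorem says that every point of an explicit polytope is a limit of vectors of win-probabilities of such symmetric and honest tournaments. Its proof handles $n\leq 3$, $n=4$ and $n\geq 5$ by separate case analyses. We give one construction and one short argument covering every $n$. The idea is to make the best player so dominant that he serves as a yardstick for all the others. We also recover the exact description of the limit vectors for three players.
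\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

At the 2012 Olympic Games, four pairs were expelled from the women's badminton doubles for trying to lose their last group matches. All four had already qualified for the quarter-finals and were hoping for a more convenient draw. One can avoid such scenes by adopting rules under which losing never pays. It is tempting to believe that these rules, provided they give nobody special treatment, will also give the better players the better chances.

To test this belief one needs a model. In his study of knockout seedings, Schwenk \cite{Sch} assumed that $i$ beats $j$ with a fixed probability $p_{ij}$ which decreases with $i$ and increases with $j$, so that the players are numbered from best to worst. Hegarty, Martinsson and Wedin \cite{HMW} showed that, in this model, the belief is false for every $n\geq 3$. They considered the closure $\mathcal{A}_n$ of the set of vectors of win-probabilities of \emph{symmetric} and \emph{honest} $n$-player tournaments, defined a polytope $\mathcal{A}_n^*$ containing many unfair vectors, and proved \cite[Theorem 4.3]{HMW} that
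\[
\mathcal{A}_n^*\subseteq\mathcal{A}_n\qquad\text{for every } n.
\]
For $n=3$ they showed that the two sets are the same pentagon \cite[Theorem 3.6]{HMW}.

Their proof of the inclusion, the only earlier one we know of, runs as follows when $n\geq 4$. A random player is set aside. Each of the others tries to identify his opponents from the matches they play among themselves, and receives a share of the winning probability, called a token, if his own results are good enough. The player set aside keeps what is left. The difficulty is that different players may make conflicting identifications, and yet the tokens must never add up to more than one. For $n\geq5$ this is checked in four cases. For $n=4$ it takes an extra assumption on the matrix and five further cases. For $n=3$ the construction is replaced by five individual tournaments.

We keep the scheme of \cite{HMW}: the tokens, the random player who takes the remainder, and the test which is two-sided for other people's results but one-sided for one's own. We add two ingredients. The first is a matrix in which every winning probability of the best player exceeds every winning probability of anyone else. Players who ask for tokens must then agree on who is best, apart from one harmless exception, and that player's results force them to agree on everything else. The second is to let the random player play too, and to charge him only if his results are bad enough. This allows the same rules to work for three players. The paper is arranged as follows.

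\begin{itemize}
\item Section \ref{sect:defi} recalls the definitions.
\item Section \ref{sect:three} proves that $\mathcal{A}_3\subseteq\mathcal{A}_3^*$. This is a condensed form of the argument in \cite{HMW}, included for completeness. It is not used in the proof of the main theorem.
\item Section \ref{sect:n} contains the new proof that $\mathcal{A}_n^*\subseteq\mathcal{A}_n$ (Theorem \ref{thm:main}). The case analyses of \cite{HMW} are replaced by Lemma \ref{lem:agree}.
\item Section \ref{sect:frugal} shows that, for $n\geq4$, the random player can still be left out of all matches, and Section \ref{sect:final} contains some closing comments.
\end{itemize}

\section{Formal Definitions}\label{sect:defi}

All notions in this section come from \cite{HMW}. An \emph{$n$-player tournament} is a randomized algorithm which schedules a bounded number of matches, one after another, between pairs of players from $[n]=\{1,\dots,n\}$, learns who won each match, and finally names one player as the overall winner. There are no draws.

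Let $\mathcal{M}_n$ be the set of matrices $P=(p_{ij})\in[0,1]^{n\times n}$ with $p_{ij}+p_{ji}=1$ for all $i,j$. Let $\mathcal{D}_n\subseteq\mathcal{M}_n$ consist of the \emph{doubly monotonic} matrices, those with $p_{ij}$ non-increasing in $i$ and non-decreasing in $j$. Given a tournament, $\pi_k(P)$ denotes the probability that $k$ is the overall winner when each match between $i$ and $j$ is won by $i$ with probability $p_{ij}$, independently of the past. The \emph{win vector} at $P$ is $(\pi_1(P),\dots,\pi_n(P))$.

\medskip
\noindent{\sc Symmetry:} A tournament is \emph{symmetric} if $\pi_{\sigma(k)}(P')=\pi_k(P)$ for all $k$ whenever $P\in\mathcal{M}_n$, $\sigma$ is a permutation of $[n]$ and $p'_{\sigma(i)\sigma(j)}=p_{ij}$ for all $i,j$.

\medskip
\noindent{\sc Honesty:} Consider a state of the algorithm, including any random choices already made, in which $k$ is about to play a match. Let $\pi_k^+(P)$ and $\pi_k^-(P)$ be his chances of becoming the overall winner after winning and after losing that match, when later matches are governed by $P$. A tournament is \emph{honest} if $\pi_k^+(P)\geq\pi_k^-(P)$ for every $k$, every such state and every $P\in\mathcal{M}_n$.

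\medskip
\noindent{\sc Fairness:} A tournament is \emph{fair} if $\pi_1(P)\geq\dots\geq\pi_n(P)$ whenever $P\in\mathcal{D}_n$.

\medskip
The win vectors of symmetric and honest tournaments at matrices in $\mathcal{D}_n$ are called \emph{achievable}, and $\mathcal{A}_n$ is the closure of the set of these vectors.

Finally, let $\mathcal{G}_n$ be the family of digraphs on $[n]$, with loops and parallel arcs permitted, in which each vertex $i$ sends out exactly two arcs, both ending in $\{1,\dots,i\}$, and these two arcs can have a common endpoint only if it is $1$ or $i$. For $G\in\mathcal{G}_n$ define the vector $v(G)$ by $v_j(G)=\operatorname{indeg}_G(j)/(2n)$. The polytope $\mathcal{A}_n^*$ is the convex hull of the vectors $v(G)$.

\section{Three-player tournaments}\label{sect:three}

We first note that honesty makes it an advantage to be stronger. Whenever $p_{kl}$ is varied, it is understood that $p_{lk}=1-p_{kl}$ varies with it.

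\begin{lemma}\label{lem:mono}
In an honest tournament, $\pi_k(P)$ is non-decreasing in $p_{kl}$ for each $l\neq k$.
\end{lemma}

\begin{proof}
We differentiate as in the Margulis--Russo formula. Let $k$ beat $l$ with probability $s_r$ if they meet in the $r$th match of the tournament. The chance that $k$ is the overall winner is a polynomial in the finitely many variables $s_r$, affine in each. When all of them equal $p_{kl}$, its derivative with respect to $s_r$ is the expectation of the quantity which equals $\pi_k^+(P)-\pi_k^-(P)\geq0$ if the $r$th match is between $k$ and $l$, and $0$ otherwise. The derivative of $\pi_k$ with respect to $p_{kl}$ is the sum of these terms.
\end{proof}

Let $\mathcal{S}$ be the set of probability vectors $(x_1,x_2,x_3)$ with $x_1\geq\frac13$, $x_2\leq\frac12$ and $x_3\leq\frac13$.

\begin{proposition}\label{prop:three}
$\mathcal{A}_3\subseteq\mathcal{S}\subseteq\mathcal{A}_3^*$.
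\end{proposition}

\begin{proof}
Take a symmetric and honest tournament, and regard $\pi_k$ as a function of $(p_{12},p_{13},p_{23})$. A matrix in $\mathcal{D}_3$ is a triple $(\alpha,\beta,\gamma)$ with $\alpha,\gamma\in[\frac12,\beta]$. By symmetry, players with equal rows have equal chances. Together with Lemma \ref{lem:mono}, this gives
\begin{align*}
\pi_1(\alpha,\beta,\gamma)&\geq\pi_1(\tfrac12,\gamma,\gamma)=\tfrac12\bigl(1-\pi_3(\tfrac12,\gamma,\gamma)\bigr)\geq\tfrac12\bigl(1-\pi_3(\tfrac12,\tfrac12,\tfrac12)\bigr)=\tfrac13,\\
\pi_2(\alpha,\beta,\gamma)&\leq\pi_2(\tfrac12,\beta,\beta)=\tfrac12\bigl(1-\pi_3(\tfrac12,\beta,\beta)\bigr)\leq\tfrac12,\\
\pi_3(\alpha,\beta,\gamma)&\leq\pi_3(\alpha,\alpha,\tfrac12)=\tfrac12\bigl(1-\pi_1(\alpha,\alpha,\tfrac12)\bigr)\leq\tfrac12\bigl(1-\pi_1(\tfrac12,\tfrac12,\tfrac12)\bigr)=\tfrac13.
\end{align*}
As $\mathcal{S}$ is closed, $\mathcal{A}_3\subseteq\mathcal{S}$. Moreover $\mathcal{S}$ is a pentagon, and the table
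\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|ccccc}
\text{corner}&(1,0,0)&(\frac12,\frac12,0)&(\frac13,\frac12,\frac16)&(\frac13,\frac13,\frac13)&(\frac23,0,\frac13)\\ \hline
\text{arcs from $2$ end at}&1,1&2,2&2,2&2,2&1,1\\
\text{arcs from $3$ end at}&1,1&1,2&2,3&3,3&3,3
\end{array}
\]
exhibits each of its corners as $v(G)$ for some $G\in\mathcal{G}_3$.
\end{proof}

\section{$n$-Player Tournaments}\label{sect:n}

Let $P^*\in\mathcal{D}_n$ be the matrix with entries
\[
p(i,j)=\tfrac12+2^{-i}-2^{-j}.
\]
In this section we need only two of its properties:
\begin{itemize}
\item[(P1)] $p(i,j)$ is strictly decreasing in $i$ and strictly increasing in $j$;
\item[(P2)] if $j\neq1$ and $p(k,l)\geq p(1,j)$, then $k=1$.
\end{itemize}
The second holds because $p(1,j)\geq\frac34>p(k,l)$ whenever $j,k\geq2$.

\begin{theorem}\label{thm:main}
For every $n\geq1$ and $x\in\mathcal{A}_n^*$, there is a sequence of symmetric and honest $n$-player tournaments whose win vectors at $P^*$ converge to $x$. Hence $\mathcal{A}_n^*\subseteq\mathcal{A}_n$.
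\end{theorem}

A \emph{ranking} is a permutation $\varphi$ of $[n]$. We think of $\varphi(u)$ as the rank of player $u$, and call the player of rank $1$ the \emph{leader} of $\varphi$. In our tournaments, one player takes winning probability from another by producing a suitable ranking.

\begin{definition}\label{def:claim}
Let $Q=(q_{uv})\in\mathcal{M}_n$, and let $a$ and $z$ be distinct players. A \emph{claim of $a$ on $z$} is a ranking $\varphi$ such that $\varphi(a)<\varphi(z)$ and
\begin{equation}\label{eq:claim}
q_{uv}\geq p(\varphi(u),\varphi(v))\qquad\text{for all } u\neq z \text{ and } v\neq a.
\end{equation}
\end{definition}

Here $Q$ will be the table of results. Condition \eqref{eq:claim} says that $a$ did at least as well as the ranking predicts, that $z$ did at most as well, and that the results among the remaining players are exactly as predicted. Note that $z$ is never the leader of a claim on $z$.

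Our first lemma is the heart of the proof.

\begin{lemma}\label{lem:agree}
Fix $Q\in\mathcal{M}_n$ and a player $z$. Suppose that some players, the claimants, each present one claim on $z$. Then either they all present the same ranking, or there are exactly two claimants and neither is the leader of his own claim.
\end{lemma}

\begin{proof}
Put $R=[n]\setminus\{z\}$. Let $a\neq b$ be any two claimants, with claims $\varphi$ and $\psi$. Applying \eqref{eq:claim} to $q_{uv}$ for $\varphi$ and to $q_{vu}=1-q_{uv}$ for $\psi$, we get
\begin{equation}\label{eq:compare}
p(\varphi(u),\varphi(v))\leq p(\psi(u),\psi(v))\qquad\text{for all } u\in R\setminus\{b\},\ v\in R\setminus\{a\}.
\end{equation}
Let $y$ be the leader of $\varphi$. Then
\begin{equation}\label{eq:leader}
y\neq b\quad\Longrightarrow\quad \psi(y)=1\ \text{ and }\ \varphi\leq\psi\text{ on }R\setminus\{a\}.
\end{equation}
Indeed, take $u=y$ in \eqref{eq:compare}. The choice $v=b$ gives $\psi(y)=1$ by (P2), and then a general $v$ gives $\varphi(v)\leq\psi(v)$ by (P1). We must show that the rankings coincide in the following two cases.

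\smallskip
\emph{Case 1: Some claimant $a$ is the leader of his own claim $\varphi$.} Let $b$ be another claimant, with claim $\psi$. By \eqref{eq:leader}, $\varphi\leq\psi$ on all of $R$. The players to whom $\psi$ gives the ranks $1,2,\dots,\psi(b)$ lie in $R$, because $\psi(b)<\psi(z)$. Taking them in this order, we see that $\varphi$ must give them the same ranks. In particular $\varphi(b)=\psi(b)$. Now \eqref{eq:compare} with $v=b$ gives $\varphi\geq\psi$ on $R\setminus\{b\}$, by (P1). So $\varphi=\psi$.

\smallskip
\emph{Case 2: There are at least three claimants, and none is the leader of his own claim.} If $y$ and $y'$ are leaders of two of the claims then, by \eqref{eq:leader}, a claimant other than $y$ and $y'$ ranks both of them first. Thus all the claims have the same leader, and he is not a claimant. So \eqref{eq:leader} applies in both directions to any two claimants $a,b$, and their claims $\varphi,\psi$ satisfy
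\[
\varphi=\psi\text{ on }R\setminus\{a,b\},\qquad \psi(a)\leq\varphi(a)<\varphi(z).
\]
It follows that $\psi(a)$ is either $\varphi(a)$ or $\varphi(b)$. In the same way, the claim $\chi$ of a third claimant agrees with $\psi$ at $a$ and with $\varphi$ at $b$, whence $\psi(a)=\chi(a)\neq\chi(b)=\varphi(b)$. Therefore $\psi(a)=\varphi(a)$. Exchanging the roles of $a$ and $b$ gives $\psi(b)=\varphi(b)$, so $\varphi=\psi$.
\end{proof}

The second lemma says that, when the results are as expected, only true claims can be made.

\begin{lemma}\label{lem:true}
Let $Q=P^*$. If $a<z$, then the identity is the unique claim of $a$ on $z$. If $a>z$, there is no such claim.
\end{lemma}

\begin{proof}
The identity is a claim exactly when $a<z$. Let $\varphi$ be any claim of $a$ on $z$, with leader $y$. Taking $(u,v)=(y,z)$ in \eqref{eq:claim} gives $y=1$, by (P2). Taking $u=1$ then gives $\varphi(v)\leq v$ for all $v\neq a$. If $a=1$, this also holds for $v=a$, so $\varphi$ is the identity. If $a\neq1$, we may take $v=1$ to get $\varphi(u)\geq u$ for all $u\neq z$. Thus $\varphi$ fixes everyone outside $\{a,z\}$, and it cannot swap these two since $a\leq\varphi(a)<\varphi(z)$.
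\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are numbers $m_{ij}\geq0$, for $1\leq j\leq i\leq n$, such that
\begin{equation}\label{eq:flow}
\sum_{j\leq i}m_{ij}=1\ \text{ for all } i,\qquad m_{ij}\leq\tfrac12\ \text{ if }1<j<i,\qquad x_j=\frac1n\sum_{i\geq j}m_{ij}\ \text{ for all } j.
\end{equation}
Indeed, for $x=v(G)$ let $m_{ij}$ be half the number of arcs from $i$ to $j$, and in general take convex combinations. (These arrays are the fractional arc flows of \cite[Section 5]{HMW}.)

\medskip
\noindent{\sc Tournament $T_N$:}

\emph{Step 1:} Each pair of players meets $N$ times, according to a fixed schedule. Let $q_{uv}$ be the fraction of the matches between $u$ and $v$ won by $u$, rounded to the nearest entry of $P^*$, with ties broken towards $\frac12$. Put $q_{uu}=\frac12$. The set of entries of $P^*$ contains $\frac12$ and is symmetric about it, so $Q=(q_{uv})\in\mathcal{M}_n$.

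\emph{Step 2:} For $a\neq z$, let the token $t(a,z)$ be the maximum of $m_{\varphi(z)\varphi(a)}$ over all claims $\varphi$ of $a$ on $z$, or $0$ if there are none.

\emph{Step 3:} Draw a player $z$ uniformly at random. Declare each $a\neq z$ the winner with probability $t(a,z)$, and $z$ with the remaining probability.

\medskip
For Step 3 to make sense we need $\sum_{a\neq z}t(a,z)\leq1$. Let each player who has a claim on $z$ present one attaining the maximum, and apply Lemma \ref{lem:agree}. If all present the same ranking $\varphi$, their tokens are different terms of the sum $\sum_j m_{\varphi(z)j}=1$. Otherwise there are just two claimants, each with a token $m_{ij}$ where $1<j<i$, and both tokens are at most $\frac12$.

So $T_N$ is well defined and, given all the results, player $a$ wins with probability
\begin{equation}\label{eq:win}
f_a(Q)=\frac1n\Bigl(1+\sum_{z\neq a}t(a,z)-\sum_{b\neq a}t(b,a)\Bigr).
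\end{equation}
The tournament is symmetric, because renaming the players carries claims to claims of the same value, and the order of the matches does not affect the distribution of $Q$.

For honesty, change one match from a loss for $a$ into a win. This can only raise an entry in row $a$ of $Q$ and lower one in column $a$. A claim made by $a$ places no condition on column $a$, so no such claim is destroyed. A claim made on $a$ places no condition on row $a$, so no such claim is created. Hence $f_a(Q)$ does not decrease, whatever the results of the other matches. The schedule is fixed and no lots are drawn until all matches are over, so averaging over the later matches gives $\pi_a^+(P)\geq\pi_a^-(P)$ in every state and for every $P\in\mathcal{M}_n$.

Finally, suppose the matches are governed by $P^*$. By the law of large numbers, $Q=P^*$ with probability tending to $1$ as $N\to\infty$. By Lemma \ref{lem:true}, \eqref{eq:win} and \eqref{eq:flow},
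\[
\pi_a(P^*)\longrightarrow f_a(P^*)=\frac1n\Bigl(1+\sum_{z>a}m_{za}-\sum_{b<a}m_{ab}\Bigr)=\frac1n\sum_{z\geq a}m_{za}=x_a.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:all}
\emph{(i)} For every $n\geq3$ there is a symmetric and honest $n$-player tournament which is not fair.

\emph{(ii)} Every interior point of $\mathcal{A}_n^*$, relative to the hyperplane $x_1+\dots+x_n=1$, is achievable.

\emph{(iii)} $\mathcal{A}_3=\mathcal{S}=\mathcal{A}_3^*$.
\end{corollary}

\begin{proof}
(i) Let $G$ have two arcs from $2$ to $1$ and otherwise only loops. Then $v_2(G)=0$ and $v_3(G)=1/n$, so for $x=v(G)$ and large $N$ the tournament $T_N$ is unfair.

(ii) The win vectors at $P^*$ of symmetric and honest tournaments form a convex set, since one may begin by tossing a biased coin to choose between two such tournaments. Its closure contains $\mathcal{A}_n^*$, and a convex set in a finite-dimensional space contains the interior of its closure.

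(iii) Combine Theorem \ref{thm:main} with Proposition \ref{prop:three}.
\end{proof}

\section{Frugal tournaments}\label{sect:frugal}

For $n\geq4$ the tournaments built in \cite{HMW} are \emph{frugal}: they start by drawing a uniformly random player, who plays no matches but remains eligible to win. This feature can be kept.

\begin{proposition}
For $n\geq4$, the tournaments in Theorem \ref{thm:main} can be taken to be frugal.
\end{proposition}

\begin{proof}
Draw $z$ before Step 1, cancel his matches, and drop the inequalities with $v=z$ from \eqref{eq:claim}. The proof of Lemma \ref{lem:agree} did not use them, so the tournament is well defined. It is symmetric, and it is honest because $z$ does not play and a win for $a$ never lowers $t(a,z)$.

It remains to check Lemma \ref{lem:true}. The off-diagonal entries of $P^*$ are distinct, as one sees from the binary expansion $2^{-i}-2^{-j}=2^{-i-1}+\dots+2^{-j}$ for $i<j$. Let $\varphi$ be a claim of $a$ on $z$ when the results agree with $P^*$. There are at least two players outside $\{a,z\}$, and any two of them satisfy $p(u,v)=p(\varphi(u),\varphi(v))$. So $\varphi$ fixes them all. For any such player $v$ we have $p(a,v)\geq p(\varphi(a),v)$, whence $a\leq\varphi(a)<\varphi(z)$ and $\varphi$ is the identity.
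\end{proof}

\section{Final Remarks}\label{sect:final}

The exception in Lemma \ref{lem:agree} does occur. With three players, suppose that $a$ and $b$ share their matches equally and always beat $z$. Then each has a claim on $z$ which ranks the other first and himself second. This exception is the only place where the proof uses the bound $m_{ij}\leq\frac12$, and it accounts for the restriction on parallel arcs in the definition of $\mathcal{G}_n$.

Hegarty, Martinsson and Wedin conjecture that $\mathcal{A}_n=\mathcal{A}_n^*$ for all $n$ \cite[Conjecture 4.2]{HMW}. For $n\geq4$ our argument gives only the inclusion that they proved, and says nothing about the reverse one.

\end{document}
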